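\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\title{Deterministic Constant-Factor Network Sparsification\\ in Constant Time and its Applications to\\ Cuts, Flows and Fault Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted graph $H$ on the vertex set of a network $G$ is a \emph{$C$-equivalent} of $G$ if each of the two graphs embeds into the other with congestion and dilation at most $C$. Such a graph approximates the distances, the cuts, the multicommodity flows and the Laplacian of $G$ all at once. Barenboim, Elkin and Gavoille (2015) showed that a slack of $n^{\epsilon}$ makes network-decompositions computable in constant time, using randomization. Their deterministic variant takes polylogarithmic time, and the sparse graph that it yields approximates only distances.

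In this paper we show that for every fixed $\epsilon>0$, every undirected unweighted $n$-vertex network can compute a $2^{O(1/\epsilon)}$-equivalent of itself with $O(n^{1+\epsilon})$ weighted edges \emph{deterministically}, in $2^{O(1/\epsilon)}$ rounds, with messages of $O(\log n)$ bits. The output is in general not a subgraph. Consequently, constant-factor cut, flow and spectral sparsifiers of this size can be computed in deterministic constant time, also for polynomially bounded integer weights. We know of no earlier deterministic constant-time algorithm for these tasks, even with unbounded messages.

We also compute, deterministically and in constant time that does not depend on $f$, subgraphs with $O((f+1)n^{1+\epsilon})$ edges that have constant stretch after any $f$ edge failures. These subgraphs certify $(f+1)$-edge-connectivity. Executed sequentially, our sparsification algorithm runs in deterministic near-linear time.
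\end{abstract}

\section{Introduction}

\noindent{\bf 1.1 Sparse Equivalents of a Network}\\
We work in the CONGEST model. The network is a simple undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, and the vertices have distinct identifiers (IDs) of $O(\log n)$ bits. In each synchronous round a vertex may send a separate $O(\log n)$-bit message to each neighbor. Time is measured in rounds.

Let $X$ and $Y$ be multigraphs on the same vertex set. An \emph{embedding} of $X$ into $Y$ maps each edge of $X$ to a walk in $Y$ between its endpoints. Its \emph{dilation} is the greatest length of a walk. Its \emph{congestion} is the greatest number of times that a single edge of $Y$ is traversed. We call $H$ a \emph{$C$-equivalent} of $G$ if each of them embeds into the other with congestion and dilation at most $C$. We regard $\mu$ parallel edges as one edge of weight $\mu$, and so the \emph{size} of $H$ is the number of its adjacent pairs of vertices. When $C$ is constant, either network can carry all the traffic of the other with constant slowdown.

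A sparse equivalent does the work of a spanner, of a cut sparsifier \cite{BK96} and of a spectral sparsifier \cite{ST11}. Our main result is that one can be found with no randomization, and in a number of rounds that does not depend on $n$.

\medskip
\noindent{\bf Main result} (Theorem \ref{main}). {\em For every fixed $\epsilon\in(0,1)$, a $2^{O(1/\epsilon)}$-equivalent of size $O(n^{1+\epsilon})$ of an unweighted network, together with both embeddings, can be computed deterministically in $2^{O(1/\epsilon)}$ rounds of the CONGEST model, with polynomial local computations.}
\medskip

For constant dilation the size cannot be reduced to $n^{1+o(1)}$. Indeed, taking one walk for each adjacent pair of $H$ gives a subgraph of $G$ with constant stretch, and there are graphs of any constant girth with $n^{1+\Omega(1)}$ edges.

\medskip
\noindent{\bf 1.2 Constant-Time Algorithms for Cuts and Flows}\\
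The study of constant-time distributed computation goes back to Naor and Stockmeyer \cite{NS95}. Barenboim, Elkin and Gavoille \cite{BEG15} showed that much becomes possible in general graphs once a factor of $n^{\epsilon}$ is tolerated. They compute $(O(1),n^{\epsilon})$-network-decompositions in randomized time $2^{O(1/\epsilon)}$ with short messages. Without randomization their time grows to $(O(\log n))^{k-1}$, for $\epsilon=1/k$. In this time they obtain a spanner with $O(n^{1+1/k})$ edges and stretch $(O(\log n))^{k-1}$. This leaves the question of how much of the structure of a network can be captured in constant time by a deterministic algorithm.

Later work concentrated on distances. Grossman and Parter \cite{GP17} compute $3$-spanners with $O(n^{3/2})$ edges in two deterministic rounds when the IDs are at most $O(n)$. Sparser spanners are known in deterministic polylogarithmic time \cite{GK18,RG20,BEG22}. Cuts are harder, because a sparsifier has to account for the number of disjoint connections, and not just for the existence of one. Koutis and Xu \cite{KX16} compute $(1\pm\delta)$-spectral sparsifiers in randomized polylogarithmic time. The usual deterministic route is expander decomposition, for which Chang and Saranurak \cite{CS20} gave an $n^{o(1)}$-time CONGEST algorithm.

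Our main result gives, in deterministic constant time, a single graph of size $O(n^{1+\epsilon})$ that approximates every cut, every hop-bounded multicommodity flow and the Laplacian within constant factors (Theorem \ref{spectral}). This holds also for polynomially bounded integer weights.

There are three limitations. The factors are exponential in $1/\epsilon$, rather than close to $1$. The sparsifier may contain edges that are not in $G$. Finally, we do not derandomize the network-decomposition of \cite{BEG15} itself. As far as we know, it remains open whether that can be done in constant time.

\medskip
\noindent{\bf 1.3 Fault Tolerance}\\
A subgraph $S$ of $G$ is an \emph{$f$-edge-fault-tolerant $t$-spanner} if $\mathrm{dist}_{S-Z}(u,v)\le t\cdot \mathrm{dist}_{G-Z}(u,v)$ for all $u,v\in V$ and every set $Z$ of at most $f$ edges. It is a \emph{$\lambda$-certificate} if it contains, from each cut of $G$, either all the edges or at least $\lambda$ of them. The standard constructions remove spanners or forests from $G$ one after another \cite{CLPR10,NI92}, so their time grows with $f$ or $\lambda$. Parter \cite{P19} computed certificates in $\lambda\cdot\mathrm{polylog}(n)$ rounds. Bezdrighin et al.\ \cite{BEG22} removed the factor $\lambda$ by random sampling.

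We obtain fault-tolerant spanners of constant stretch with $O((f+1)n^{1+\epsilon})$ edges, and $\lambda$-certificates with $O(\lambda n^{1+\epsilon})$ edges, in deterministic time $2^{O(1/\epsilon)}$ for all $f$ and $\lambda$ (Theorem \ref{ft} and Corollary \ref{cert}). These outputs are subgraphs. Our certificates are larger than those of \cite{P19,BEG22} by a factor of $O(n^{\epsilon})$.

\medskip
\noindent{\bf 1.4 Additional Results}\\
In the same deterministic time every edge can compute an upper bound on its leverage score, so that these bounds sum to $O(n^{1+\epsilon})$. One coin toss per edge then yields a reweighted subgraph that is a $(1\pm\delta)$-spectral sparsifier (Corollary \ref{sample}). This is the only randomized result in the paper.

Our sparsification algorithm also has a deterministic sequential implementation in near-linear time. It follows that Laplacian systems with $m\ge n^{1+\Omega(1)}$ and polynomially bounded integer weights can be solved deterministically in near-linear time (Section \ref{sc:seq}).

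\medskip
\noindent{\bf 1.5 Comparison of Our and Previous Techniques}\\
The constant-time algorithms of \cite{BEG15} and of Baswana and Sen \cite{BS07} sample a small set of centers and form clusters around them. The deterministic replacements for this step, namely ruling sets and the method of conditional expectations, account for the superconstant time in \cite{BEG15,GK18,BEG22}. Derbel et al.\ \cite{DGPV08} construct spanners without centers, but their vertices exchange whole regions, in messages of unbounded size.

Our algorithm forms no clusters. It repeatedly replaces an edge $(u,v)$ by two edges $(u,z)$ and $(z,v)$, where $z$ is a nearby vertex. The \emph{midpoint} $z$ is chosen so that each new edge lies inside a prescribed set of IDs, polynomially smaller than the set that contained the old edge. The number of edges never decreases. However, after constantly many phases there are so few places left for them that they must pile up in parallel. The main difficulty is to find midpoints for nearly all edges while loading each edge only a constant number of times.

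Several ingredients have precedents. Splitting a graph by blocks of IDs is used in \cite{GP17}. Combining objects that agree on one more block of digits in each phase is the idea of Blum, Kalai and Wasserman \cite{BKW03} and of Wagner \cite{W02}, and a similar rewiring by IDs is known in overlay networks as linearization \cite{ORS07}. Blocks alone do not suffice here. If the two sides of a bipartite graph occupy different blocks, no walk whose steps stay inside blocks gets from one side to the other. We therefore add a second family of small sets, such that any two large sets of IDs meet a common member. This family comes from extractors, by the construction of Wigderson and Zuckerman \cite{WZ99}. It helps only if a vertex is offered many \emph{distinct} midpoints. We enforce this with a second extractor and an even numbering of the edges at each vertex, as in Kuhn's defective edge coloring \cite{K09}.

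\medskip
\noindent{\bf 1.6 Related Work}\\
Batson, Spielman and Srivastava \cite{BSS12} construct $(1\pm\delta)$-spectral sparsifiers of linear size in deterministic polynomial time. Chuzhoy et al.\ \cite{CGL20} achieve a factor of $n^{o(1)}$ in deterministic time $m^{1+o(1)}$. Li and Vaughn \cite{LV26} recently gave a deterministic almost-linear-time sparsification algorithm for dense graphs. The last two works use expander decompositions. Haeupler et al.\ \cite{HHL24} construct emulators that preserve flows with constant loss in length and small polynomial loss in congestion. Chuzhoy and Parter \cite{CP26} maintain spanners and certificates dynamically by decomposing the graph into routers. Estimating resistances by short paths is an idea of Kapralov and Panigrahy \cite{KP12}; see also \cite{KX16}.

\section{Preliminaries}
We identify vertices with their IDs. The IDs belong to $[N]=\{1,\dots,N\}$, where $N$ is a power of two and $2\le n\le N\le n^{O(1)}$. All vertices know $n$ and $N$. A \emph{word} consists of $O(\log n)$ bits. The parameter $\epsilon\in(0,1)$ is fixed. The constant factors in size bounds may depend on it, and so may the polylogarithmic factors hidden by $\tilde O$.

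An \emph{arc} $(u,v)$ is an edge with a designated \emph{tail} $u$ and \emph{head} $v$. Directions serve only for bookkeeping: walks and messages may cross an arc either way. A digraph is \emph{simple} if it has no loops and at most one arc for each ordered pair. We write $\overline{P}$ for the reverse of a walk $P$, and $P\circ Q$ for concatenation.

We use the following case of a theorem of Guruswami, Umans and Vadhan.

\begin{fact}[{\cite[Theorem 1.5]{GUV09}}]\label{guv}
For all positive integers $a,b$ with $2b\le a$ there is a function $\mathrm{Ext}:\{0,1\}^a\times\{0,1\}^d\to\{0,1\}^b$, with $d=O(\log a)$ and computable in time polynomial in $a$, with the following property. If $x$ is uniform on a set of at least $2^{2b}$ strings, and $y$ is uniform and independent of $x$, then $\mathrm{Ext}(x,y)$ is within statistical distance $1/8$ of uniform.
\end{fact}

\begin{lem}\label{disp}
There is a power of two $K=\log^{O(1)}N$ such that for every power of two $g\ge2$ there is a map $\Gamma_g$ from $[N]$ to subsets of $\mathbb{Z}_g$ of size at most $K$, with
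$$\Big|\bigcup_{x\in X}\Gamma_g(x)\Big|\ \ge\ 7g/8\qquad\text{for every } X\subseteq[N] \text{ with } |X|\ge g^2 .$$
Each set $\Gamma_g(x)$ is computable in time $\log^{O(1)}N$.
\end{lem}
\begin{proof}
If $g^2>N$ the requirement is vacuous, and we put $\Gamma_g(x)=\{0\}$. Otherwise apply Fact \ref{guv} with $a=\log N$ and $b=\log g$, and let $\Gamma_g(x)=\{\mathrm{Ext}(x,y): y\in\{0,1\}^d\}$. A distribution within distance $1/8$ of uniform has at least $7g/8$ points in its support.
\end{proof}

Let $q\ge2$ be the least power of two that is at least $n^{\epsilon/20}$. The remaining parameters are
$$\ell=\lceil\log_q N\rceil,\qquad g=8Kq,\qquad D=g^2,\qquad \Lambda=qK^2D,\qquad s=5q\Lambda^3 .$$
Thus $g$ and $\Lambda$ are powers of two, $\ell=O(1/\epsilon)$, and $s=O(K^{12}q^{10})=O(n^{\epsilon/2}\log^{O(1)}n)$.

\section{Network Sparsification}

\subsection{Procedure Sparsify}\label{sc:sparsify}
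In this section we present the main algorithm, \emph{Procedure Sparsify}. It relies on two tools. We state their properties here and construct them in Section \ref{sc:detour}.

The first tool does not depend on the graph. For every integer $h\ge1$ and every $U\subseteq[N]$ with $|U|\le q^h$ we define a \emph{cover} $\mathcal{C}(U,h)$. It is an indexed family of at most $q+g$ subsets of $U$, such that
\begin{itemize}
\item[(C1)] every member has at most $q^{h-1}$ elements, and
\item[(C2)] every element of $U$ belongs to at most $K+1$ members.
\end{itemize}
When the cover is clear from context, we write $x\sim y$ if some member contains both $x$ and $y$.

The second tool is \emph{Procedure Detour}. Its input is a cover $\mathcal{C}(U,h)$ and a simple digraph $F$ on a vertex set $W\subseteq U$. A \emph{detour} for an arc $e=(u,v)$ of $F$ is a pair of arcs of $F$,
$$e'=(u,w),\quad e''=(z,w),\qquad\text{such that}\qquad u\sim z\ \text{ and }\ z\sim v .$$
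We call $e'$ the \emph{first helper}, $e''$ the \emph{second helper}, and $z$ the \emph{midpoint}. The three arcs need not be distinct, and $z$ may equal $u$ or $v$.

\begin{lem}\label{detour}
In $O(\ell)$ rounds of communication over the arcs of $F$, Procedure Detour assigns detours to all but at most $s|W|$ arcs. Each arc serves at most once as a first helper and at most once as a second helper. For each detour, the vertex $u$ knows $e$, $e'$ and $z$, and the vertex $w$ knows $e'$ and $e''$.
\end{lem}

By iterating the covers we get a hierarchy of sets of IDs, which we name by \emph{addresses}. The empty sequence is the address of $[N]$. Suppose that $\alpha$ is an address of length $j<\ell$, with set $U_\alpha$, and $c$ is the index of a member of $\mathcal{C}(U_\alpha,\ell-j)$. Then $\alpha c$ is an address, and $U_{\alpha c}$ is that member. By (C1) and (C2), the addresses of length $j$ satisfy
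\begin{equation}\label{addr}
|U_\alpha|\le q^{\ell-j},\qquad\qquad \sum_{|\alpha|=j}|V\cap U_\alpha|\le n(K+1)^j .
\end{equation}

The procedure builds directed multigraphs $H_0,H_1,\dots,H_\ell$ on $V$. Each arc $a$ carries a walk $P(a)$ in $G$ from its tail to its head, and is either \emph{active} or \emph{retired}. An active arc of $H_j$ has an address $\alpha$ of length $j$, and both its ends lie in $U_\alpha$. A retired arc never changes again.

Procedure Detour needs a simple digraph, and we cannot discard parallel arcs, because they represent capacity. Instead, the active arcs with a given tail, head and address are split into \emph{bundles} whose sizes are distinct powers of two, following the binary expansion of their number. The bundles of address $\alpha$ and size $2^i$ are then the arcs of a simple digraph $F_{\alpha,i}$ on $V\cap U_\alpha$. The arcs in a bundle $e$ are numbered $e_1,\dots,e_{2^i}$. A bundle and its helpers have the same size, so a detour can be applied to them arc by arc. The pseudocode is given in Algorithm \ref{alg:sparsify}.

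\begin{algorithm}[ht]
\caption{Procedure Sparsify($G,\epsilon$)}\label{alg:sparsify}
\begin{algorithmic}[1]
\STATE $H_0:=G$, with every edge directed to its larger end. Every arc is active, has the empty address, and is its own walk.
\FOR{$j=0,1,\dots,\ell-1$}
\STATE split the active arcs of $H_j$ into bundles
\STATE run Procedure Detour on every $F_{\alpha,i}$ in parallel, with the cover $\mathcal{C}(U_\alpha,\ell-j)$
\STATE retire the arcs of every bundle that received no detour
\FOR{each bundle $e=(u,v)$ of $F_{\alpha,i}$ with detour $e'=(u,w)$, $e''=(z,w)$, and each $t\in[2^i]$, {\bf in parallel}}
\STATE replace $e_t$ by an active arc $(u,z)$ with walk $P(e'_t)\circ\overline{P(e''_t)}$\\ and an active arc $(z,v)$ with walk $P(e''_t)\circ\overline{P(e'_t)}\circ P(e_t)$\\ /* The walks $P(\cdot)$ are those of $H_j$. */
\STATE give each new arc an address $\alpha c$ such that $U_{\alpha c}$ contains both its ends
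\ENDFOR
\STATE delete all loops, and call the result $H_{j+1}$
\ENDFOR
\STATE return $H:=H_\ell$
\end{algorithmic}
\end{algorithm}

The addresses on line 8 exist because $u\sim z$ and $z\sim v$. We now analyze the embeddings, the size and the running time.

\begin{lem}\label{embed}
For every $j$, the graph $G$ embeds into $H_j$ with dilation at most $2^j$, so that every arc of $H_j$ is traversed exactly once. The walks $P(a)$ embed $H_j$ into $G$ with dilation at most $3^j$ and congestion at most $5^j$.
\end{lem}
\begin{proof}
Both claims hold for $j=0$. A phase either keeps an arc, or replaces it by a walk of at most two new arcs with the same ends. Every new arc arises from exactly one old arc. This proves the first claim.

Every walk of $H_{j+1}$ is composed of at most three walks of $H_j$, which gives the dilation. For the congestion, fix an arc $a$ of $H_j$, and count the occurrences of $P(a)$ and of its reverse as such components. There is at most one occurrence on account of $a$ itself, whether it is kept or replaced. By Lemma \ref{detour}, $a$ plays the role of $e'_t$ at most once and the role of $e''_t$ at most once. Each of these roles contributes at most two occurrences. Hence the load on every edge of $G$ grows by a factor of at most $5$.
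\end{proof}

A \emph{link} is an ordered pair of vertices joined by at least one arc of $H$. Let $\nu$ be the number of links. The size of $H$ is at most $\nu$.

\begin{lem}\label{size}
$\nu=O(n^{1+\epsilon})$.
\end{lem}
\begin{proof}
By (\ref{addr}), a set with an address of length $\ell$ has at most one element. Since $H_\ell$ has no loops, it has no active arcs. So $\nu$ is at most the total number of bundles retired on line 5.

By Lemma \ref{embed}, $H_j$ has at most $2^\ell m$ arcs, so the index $i$ takes $O(\log n)$ values. By Lemma \ref{detour}, at most $s|V\cap U_\alpha|$ bundles of $F_{\alpha,i}$ retire. Using (\ref{addr}) again,
$$\nu\ \le\ \sum_{j=0}^{\ell-1}O(\log n)\cdot s\cdot n(K+1)^j\ =\ O\big(n^{1+\epsilon/2}(\log n)^{O(\ell)}\big)\ =\ O(n^{1+\epsilon}).$$
\end{proof}

For an edge $e$ of $G$, let $\pi(e)$ be its walk in $H$. For an arc $a$ of $H$, let $\mu(a)$ be the number of arcs with the same tail and head as $a$.

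\begin{lem}\label{time}
Procedure Sparsify can be executed in $2^{O(\ell)}$ rounds. At the end both ends of each arc $a$ of $H$ know $P(a)$ and $\mu(a)$, and both ends of each edge $e$ of $G$ know $\pi(e)$ and the values $\mu(a)$ along it.
\end{lem}
\begin{proof}
We maintain that both ends of each arc know its \emph{record}. This consists of its walk, its address, its status and a unique name. The name is the edge of $G$ from which the arc descends, followed by one bit for each replacement. A record has $2^{O(\ell)}$ words.

In a \emph{virtual round} on $H_j$, each arc carries a message of $2^{O(\ell)}$ words in each direction. To execute it in $G$, attach to every message the walk that it has to follow, and advance all messages one edge at a time. By Lemma \ref{embed} there are at most $3^\ell$ steps, and in each step at most $2\cdot5^\ell$ messages cross any edge. So a virtual round takes $2^{O(\ell)}$ rounds.

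Consider phase $j$. The tails form and number the bundles, and inform the heads. Each bundle communicates through its first arc. Different bundles have different first arcs, so all the invocations on line 4 together take $O(\ell)$ virtual rounds. Next, for each detour and each $t$, the vertex $w$ sends $P(e''_t)$ to $u$ over $e'_t$. Now $u$ can write the records of both new arcs. It sends them to $z$ along the walk of the new arc $(u,z)$, and $z$ forwards the second record to $v$ along the walk of $(z,v)$. These are two virtual rounds on $H_{j+1}$. Nothing needs to be sent over a loop.

After the last phase the ends of each arc $a$ compute $\mu(a)$ by counting. Then we go through the phases backwards, so that the tail of each arc of $H_j$ learns the walk in $H$ into which this arc developed, with its multiplicities. If $(u,v)$ was replaced by $(u,z)$ and $(z,v)$, it suffices that $z$ send its list to $u$ over the arc $(u,z)$. This takes one virtual round per phase. Finally the tail of each edge of $G$ informs the head. In total there are $O(\ell^2)$ virtual rounds.
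\end{proof}

The local work consists of computing covers and maximal matchings (see Section \ref{sc:detour}), and takes time polynomial in $n$. We summarize Lemmas \ref{embed}--\ref{time}.

\begin{thm}\label{main}
For every fixed $\epsilon\in(0,1)$ there is a deterministic CONGEST algorithm with running time $2^{O(1/\epsilon)}$ and polynomial local computations that, given an undirected unweighted graph $G$, computes for some $\ell=O(1/\epsilon)$:
\begin{enumerate}
\item a multigraph $H$ on $V$ of size $O(n^{1+\epsilon})$,
\item an embedding of $G$ into $H$ with congestion $1$ and dilation at most $2^\ell$, and
\item an embedding of $H$ into $G$ with congestion at most $5^\ell$ and dilation at most $3^\ell$.
\end{enumerate}
\end{thm}

\subsection{The Covers and Procedure Detour}\label{sc:detour}
We begin with the cover $\mathcal{C}(U,h)$. It has members of two kinds. First, partition $U$, in increasing order, into at most $q$ \emph{blocks} of at most $q^{h-1}$ elements each. Second, for $c\in\mathbb{Z}_g$ consider the \emph{class} $\{x\in U: c\in\Gamma_g(x)\}$, and call it \emph{small} if it has at most $q^{h-1}$ elements. The members of the cover are the blocks and the small classes. Properties (C1) and (C2) are immediate.

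\begin{lem}\label{cover}
If $X,Y\subseteq U$ have at least $D$ elements each, then $x\sim y$ for some $x\in X$ and $y\in Y$.
\end{lem}
\begin{proof}
The sizes of the $g$ classes sum to at most $Kq^h$. So at most $Kq=g/8$ of them are not small. By Lemma \ref{disp}, each of $X$ and $Y$ meets at least $7g/8$ classes, and hence at least $3g/4$ small ones. Therefore some small class meets both.
\end{proof}

To use this lemma, a vertex $u$ needs many distinct candidates for midpoints. If its neighbors chose the candidates arbitrarily, they might all propose the same vertex. We prevent this by \emph{tags}, which are elements of $\mathbb{Z}_\Lambda$. A tag $\sigma$ \emph{permits} an ordered pair $(u,z)$ if $c+\sigma\in\Gamma_\Lambda(z)$ for some $c\in\Gamma_\Lambda(u)$.

\begin{lem}\label{tags}
(a) Each ordered pair is permitted by at most $K^2$ tags.\\
(b) If $X,Y\subseteq[N]$ have at least $\Lambda^2$ elements each, then every tag permits some pair in $X\times Y$.
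\end{lem}
\begin{proof}
A tag that permits $(u,z)$ is the difference of an element of $\Gamma_\Lambda(z)$ and an element of $\Gamma_\Lambda(u)$. This gives (a). For (b), the sets $\sigma+\bigcup_{u\in X}\Gamma_\Lambda(u)$ and $\bigcup_{z\in Y}\Gamma_\Lambda(z)$ have at least $7\Lambda/8$ elements each, so they intersect.
\end{proof}

Procedure Detour maintains three sets of arcs of $F$. The set $R$ holds the arcs that have no detour yet. The sets $R'$ and $R''$ hold the arcs that have not yet served as a first helper and as a second helper, respectively. We write $d_u$ for the number of arcs of $R'$ with tail $u$. In each iteration the heads pair up unused helpers and offer the pairs to the tails, and the tails accept the offers that they can use. A rejected offer uses up nothing, and this is why repeating the iteration does not increase the congestion. See Algorithm \ref{alg:detour}.

\begin{algorithm}[ht]
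\caption{Procedure Detour($F,\mathcal{C}(U,h)$)}\label{alg:detour}
\begin{algorithmic}[1]
\STATE let each of $R,R',R''$ be the set of all arcs of $F$
\FOR{$\ell$ iterations}
\STATE each vertex $u$ tags its outgoing arcs of $R'$, using every tag at most $\lceil d_u/\Lambda\rceil$ times, and sends the tags to the heads
\STATE each vertex $w$ finds a maximal bipartite matching between its incoming arcs of $R'$ and its incoming arcs of $R''$. Here $(u,w)\in R'$ may be matched to $(z,w)\in R''$ if $u$ and $z$ lie in the same block and the tag of $(u,w)$ permits $(u,z)$.
\STATE each matched pair is an \emph{offer} to $u$ with midpoint $z$, and $w$ sends $z$ to $u$
\STATE each vertex $u$ finds a maximal bipartite matching between its outgoing arcs of $R$ and its offers. Here $(u,v)$ may be matched to an offer with midpoint $z$ if $z\sim v$.
\STATE if $e$ is matched to the offer $(e',e'')$, this offer becomes the detour of $e$; $u$ informs $w$, and $e,e',e''$ are removed from $R,R',R''$, respectively. All other offers are \emph{rejected}.
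\ENDFOR
\end{algorithmic}
\end{algorithm}

An arc that belongs to both $R'$ and $R''$ appears on both sides of the matching on line 4. An accepted offer is indeed a detour, since $u\sim z$ by line 4 and $z\sim v$ by line 6.

\begin{lem}\label{balance}
At the beginning of every iteration:\\
(a) every vertex $u$ is the tail of exactly $d_u$ arcs of $R$;\\
(b) for every vertex $w$ and block $B$, the sets $R'$ and $R''$ contain equally many arcs from $B$ to $w$.
\end{lem}
\begin{proof}
Initially the three sets are equal. On line 7, the arcs $e$ and $e'$ have the same tail. The arcs $e'$ and $e''$ have the same head, and their tails are in the same block. So both properties are preserved.
\end{proof}

The next lemma is the core of the analysis.

\begin{lem}\label{progress}
If an iteration begins with $|R|=M$, then it ends with $|R|\le M/q+2q\Lambda^3|W|$.
\end{lem}
\begin{proof}
We always have $|R|=|R'|$. An arc stays in $R'$ only if it is unmatched on line 4, or if it is the first arc of a rejected offer. We count these two kinds separately.

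Fix a vertex $w$ and a block $B$, and suppose that $t$ arcs of $R'$ from $B$ to $w$ are unmatched on line 4. Matched arcs have their tails in the same block. So by Lemma \ref{balance}(b), exactly $t$ arcs of $R''$ from $B$ to $w$ are unmatched too. Assume that $t\ge\Lambda^3$. Then at least $\Lambda^2$ of these unmatched arcs of $R'$ have a common tag $\sigma$. Since $F$ is simple, their tails are distinct, and so are the tails of the $t$ unmatched arcs of $R''$. By Lemma \ref{tags}(b), one of the former can be matched to one of the latter, contradicting maximality. Hence $t<\Lambda^3$. Summing over $w$ and $B$, there are at most $q\Lambda^3|W|$ arcs of the first kind.

Now fix a vertex $u$ with $d_u\ge1$, and suppose that it rejects $t$ offers. It received at most $d_u$ offers, and by Lemma \ref{balance}(a) it has $d_u$ outgoing arcs in $R$. So at least $t$ of these arcs are unmatched on line 6, and their heads are distinct. The offers to $u$ have distinct first arcs. An offer with midpoint $z$ has a first arc whose tag permits $(u,z)$. By line 3 and Lemma \ref{tags}(a), each $z$ is therefore the midpoint of at most $K^2\lceil d_u/\Lambda\rceil$ offers to $u$.

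Assume that $t\ge DK^2\lceil d_u/\Lambda\rceil$. Then the rejected offers have at least $D$ distinct midpoints, and the unmatched arcs have at least $D$ distinct heads. By Lemma \ref{cover}, $z\sim v$ for one such midpoint $z$ and one such head $v$. This again contradicts maximality. Hence
$$t\ \le\ DK^2(d_u/\Lambda+1)\ =\ d_u/q+\Lambda/q .$$
Since $\sum_u d_u=M$, there are at most $M/q+\Lambda|W|/q$ arcs of the second kind.
\end{proof}

\begin{proof}[Proof of Lemma \ref{detour}]
Initially $|R|\le|W|^2\le q^\ell|W|$. By Lemma \ref{progress} and $q\ge2$, after $\ell$ iterations
$$|R|\ \le\ |W|+2q\Lambda^3|W|\,(1+q^{-1}+q^{-2}+\cdots)\ \le\ s|W| .$$
An arc that serves as a first (respectively, second) helper leaves $R'$ (resp., $R''$) for good. Membership in $R$ is needed only at the tail of an arc, in $R''$ only at the head, and in $R'$ at both ends. The message on line 7 keeps this knowledge up to date. Thus an iteration takes three rounds, on lines 3, 5 and 7, with $O(1)$ words per arc.
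\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Weighted Graphs}\label{sc:weights}
From now on a \emph{weighted graph} has positive integer weights $\omega(e)\le n^{O(1)}$, each known to the ends of its edge. Let $G_i$ be the unweighted graph on $V$ that consists of the edges with $2^i\le\omega(e)<2^{i+1}$. There are $O(\log n)$ such \emph{weight classes}. Procedure Sparsify, when invoked on $G_i$, communicates only over the edges of $G_i$. Since the classes are edge-disjoint, we can invoke it on all of them at once, with parameter $\epsilon/2$, at no extra cost in time.

Let $H^{(i)}$ be the output for $G_i$. Give each of its arcs the weight $2^i$, and let $H$ be the union of these multigraphs, where the weights of parallel arcs add up. Its size is $O(n^{1+\epsilon/2}\log n)=O(n^{1+\epsilon})$.

For a weighted graph $X$, a pseudometric $\rho$ on $V$ and $p\ge1$, put $\mathcal{E}_X=\sum_{\{u,v\}}\omega_X(u,v)\,\rho(u,v)^p$.

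\begin{lem}\label{energy}
For every $\rho$ and every $p\ge1$, we have $\mathcal{E}_G\le 2\cdot2^{\ell(p-1)}\,\mathcal{E}_H$ and $\mathcal{E}_H\le 5^\ell\,3^{\ell(p-1)}\,\mathcal{E}_G$.
\end{lem}
\begin{proof}
For a walk $x_0,\dots,x_k$ with $k\le d$, the triangle inequality and convexity give $\rho(x_0,x_k)^p\le d^{p-1}\sum_{t}\rho(x_{t-1},x_t)^p$. So if an unweighted multigraph $X$ embeds into $Y$ with congestion $c$ and dilation $d$, then $\mathcal{E}_X\le c\,d^{p-1}\mathcal{E}_Y$. Apply this to both embeddings between $G_i$ and $H^{(i)}$, multiply by $2^i$, and sum over $i$. The lemma follows since $\sum_i2^i\mathcal{E}_{G_i}\le\mathcal{E}_G\le2\sum_i2^i\mathcal{E}_{G_i}$.
\end{proof}

\section{Applications}

\subsection{Cut, Flow and Spectral Sparsifiers}
Let $L_X$ denote the Laplacian of $X$, so that $x^{T}L_Xx=\sum_{\{u,v\}}\omega_X(u,v)(x_u-x_v)^2$. We write $L_X\preceq L_Y$ if $x^TL_Xx\le x^TL_Yx$ for all $x$. Let $\mathrm{cut}_X(A)$ be the total weight of the edges that leave $A\subseteq V$.

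Lemma \ref{energy} with $\rho(u,v)=|x_u-x_v|$ compares the Laplacians of $G$ and $H$ when $p=2$. It compares their cuts when $p=1$ and $x$ is the indicator of $A$.

Next regard the weights as capacities. A feasible multicommodity flow in $G$ puts less than $2^{i+1}$ units on an edge $e$ of $G_i$. Sending them along $\pi(e)$ exceeds the capacity of no arc by more than a factor of $2$. Conversely, a feasible flow in $H$ can be divided among parallel arcs so that each arc $a$ of $H^{(i)}$ carries at most $2^i$ units. Sending them along $P(a)$ puts at most $5^\ell2^i\le5^\ell\omega(e)$ units on each edge $e$ of $G_i$. We have proved the following theorem.

\begin{thm}\label{spectral}
Fix $\epsilon\in(0,1)$. Given an undirected graph $G$ with polynomially bounded positive integer weights, one can compute in deterministic CONGEST time $2^{O(1/\epsilon)}$ a weighted graph $H$ on $V$ of size $O(n^{1+\epsilon})$, not necessarily a subgraph, such that for some $\ell=O(1/\epsilon)$:
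\begin{enumerate}
\item $\frac12\,\mathrm{cut}_G(A)\le\mathrm{cut}_H(A)\le5^\ell\,\mathrm{cut}_G(A)$ for all $A\subseteq V$;
\item $2^{-\ell-1}L_G\preceq L_H\preceq15^\ell L_G$;
\item for every $h$, any demands that can be routed in $G$ on paths of at most $h$ edges can be routed in $H$, with capacities doubled, on paths of at most $2^\ell h$ edges. The same holds from $H$ to $G$, with factors $5^\ell$ and $3^\ell$, respectively.
\end{enumerate}
\end{thm}

\subsection{Fault-Tolerant Spanners and Connectivity Certificates}
Suppose first that $G$ is unweighted, and let $H$ be the multigraph of Theorem \ref{main}. Given $f\ge0$, put $\tau=5^\ell f+1$. A link is \emph{thick} if it has at least $\tau$ arcs, and \emph{thin} otherwise. The subgraph $S$ is formed by two rules.
\begin{enumerate}
\item For each thick link, its tail selects $\tau$ of its arcs $a$, and all edges of their walks $P(a)$ join $S$.
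\item An edge $e$ of $G$ joins $S$ if $\pi(e)$ contains an arc of a thin link.
\end{enumerate}
The first rule takes one virtual round. By Lemma \ref{time}, the second requires no communication.

\begin{lem}
$S$ is an $f$-edge-fault-tolerant $6^\ell$-spanner of $G$ with at most $3^\ell\tau\nu$ edges.
\end{lem}
\begin{proof}
A thick link contributes at most $3^\ell\tau$ edges. Each arc lies on exactly one walk $\pi(e)$, so a thin link contributes fewer than $\tau$ edges.

Let $Z$ be a set of at most $f$ edges. It suffices to bound the distance in $S-Z$ between the ends of an edge $e\in E\setminus Z$, and we may assume that $e\notin S$. Then all the arcs of $\pi(e)$ belong to thick links, and there are at most $2^\ell$ of them. The set $Z$ meets at most $5^\ell f<\tau$ of the walks $P(a)$. So every thick link has a selected walk that avoids $Z$. Concatenating these walks along $\pi(e)$ gives a walk in $S-Z$ of length at most $2^\ell\cdot3^\ell$.
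\end{proof}

If the edges have lengths, we apply this construction to each weight class of Section \ref{sc:weights} and take the union. An edge is then replaced by edges of its own class, so the stretch at most doubles.

\begin{thm}\label{ft}
Fix $\epsilon\in(0,1)$. For every $f\ge0$ and every undirected graph with polynomially bounded positive integer lengths, an $f$-edge-fault-tolerant $2^{O(1/\epsilon)}$-spanner with $O((f+1)n^{1+\epsilon})$ edges can be computed in deterministic CONGEST time $2^{O(1/\epsilon)}$. None of the hidden constants depends on $f$.
\end{thm}

\begin{col}\label{cert}
For every $\lambda\ge1$, a $\lambda$-certificate of an unweighted graph with $O(\lambda n^{1+\epsilon})$ edges can be computed in the same time. If $G$ is $\lambda$-edge-connected, it is an $O(n^\epsilon)$-approximation of the smallest $\lambda$-edge-connected spanning subgraph.
\end{col}
\begin{proof}
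Take $f=\lambda-1$. Suppose that $S$ misses an edge $e$ of some cut and contains at most $f$ edges of this cut. Let $Z$ consist of the latter edges. The ends of $e$ are adjacent in $G-Z$ and disconnected in $S-Z$, a contradiction. For the second claim, every $\lambda$-edge-connected graph has at least $\lambda n/2$ edges.
\end{proof}

\subsection{Effective Resistances and Subgraph Sparsifiers}
Let $\mathrm{Res}_X(u,v)$ be the effective resistance between $u$ and $v$ in $X$, where weights are conductances. The \emph{leverage score} of an edge $e$ of $G$ is $\omega(e)\,\mathrm{Res}_G(e)$.

\begin{thm}\label{res}
Under the assumptions of Theorem \ref{spectral}, in deterministic CONGEST time $2^{O(1/\epsilon)}$ every edge $e$ can compute an upper bound $r(e)$ on its leverage score, such that $\sum_e r(e)=O(n^{1+\epsilon})$.
\end{thm}
\begin{proof}
Let $e$ be an edge of $G_i$, and regard $G_i$ and $H^{(i)}$ as unweighted. Put $r(e)=2\cdot15^\ell\sum_{a\in\pi(e)}1/\mu(a)$, where multiplicities are taken in $H^{(i)}$. The ends of $e$ know this value. The resistance in $H^{(i)}$ between the ends of $a$ is at most $1/\mu(a)$, and effective resistance satisfies the triangle inequality. Also $2^iL_{G_i}\preceq L_G$, and $L_{H^{(i)}}\preceq15^\ell L_{G_i}$ by the proof of Lemma \ref{energy}. Hence
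$$\omega(e)\,\mathrm{Res}_G(e)\ \le\ 2\,\mathrm{Res}_{G_i}(e)\ \le\ 2\cdot15^\ell\,\mathrm{Res}_{H^{(i)}}(e)\ \le\ r(e).$$
Each arc lies on exactly one walk $\pi(e)$. So each link of each $H^{(i)}$ contributes exactly $2\cdot15^\ell$ to $\sum_er(e)$.
\end{proof}

We combine this with the sampling theorem of Spielman and Srivastava \cite{SS11}, in the form given in \cite[Lemma 4]{CLM15}. Let $r(e)$ be upper bounds on the leverage scores, let $\delta\in(0,1)$, and let $c$ be a sufficiently large constant. Keep each edge independently with probability $p_e=\min\{1,c\,\delta^{-2}r(e)\log n\}$, and give it weight $\omega(e)/p_e$. Then, with high probability, the resulting graph $G'$ has $O(\delta^{-2}\log n\sum_er(e))$ edges and satisfies $(1-\delta)L_G\preceq L_{G'}\preceq(1+\delta)L_G$. Using Theorem \ref{res} with $\epsilon/2$ we obtain:

\begin{col}\label{sample}
Under the same assumptions, for every $\delta\in(0,1)$, a reweighted subgraph with $O(n^{1+\epsilon}/\delta^2)$ edges that is a $(1\pm\delta)$-spectral sparsifier can be computed, with high probability, in randomized CONGEST time $2^{O(1/\epsilon)}$.
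\end{col}

\section{A Near-Linear-Time Sequential Implementation}\label{sc:seq}
In the sequential setting we may number the vertices so that $N<2n$. All sets $\Gamma_g(x)$ and $\Gamma_\Lambda(x)$ are computed in time $\tilde O(n)$. The nonempty members of a cover of $U$ are found by sorting, in time $\tilde O(|U|)$. By (C2), the sets $U_\alpha$ have total size $n(\log n)^{O(\ell)}$. So the entire hierarchy is built in time $\tilde O(n)$.

Each $H_j$ has at most $2^\ell m$ arcs, and the bundles are formed by sorting. It remains to compute the maximal matchings of Algorithm \ref{alg:detour}, which we do greedily.

On line 4, store each arc $(z,w)\in R''$ in a balanced search tree under the keys $(w,\text{block of }z,c)$, for $c\in\Gamma_\Lambda(z)$. An arc $(u,w)\in R'$ with tag $\sigma$ looks up the keys $(w,\text{block of }u,c+\sigma)$, for $c\in\Gamma_\Lambda(u)$. If it finds an arc, the two are matched, and the arc found is deleted under all its keys. On line 6, store each offer to $u$ under the indices of the members of the cover that contain its midpoint. An arc $(u,v)$ looks up the members that contain $v$. In both cases the time is $O(K\log n)$ per arc.

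\begin{thm}\label{seq}
For fixed $\epsilon$, the graph $H$ of Theorem \ref{spectral} can be computed deterministically in sequential time $\tilde O(m+n)$.
\end{thm}

For a positive semidefinite matrix $A$ write $\|x\|_A=\sqrt{x^TAx}$, and let $A^+$ be its pseudoinverse. Chuzhoy et al.\ \cite[Corollary 6.9]{CGL20} give a deterministic algorithm that, for a Laplacian $L$ with $m$ edges of polynomially bounded weights, finds $x$ with $\|x-L^+b\|_L\le\delta\|L^+b\|_L$ in time $m^{1+o(1)}\log(1/\delta)$. Using $H$ as a preconditioner confines the subpolynomial overhead to a sparse graph.

\begin{col}
Fix $\epsilon\in(0,1)$. Let $G$ be connected, with polynomially bounded positive integer weights, let the entries of $b$ sum to zero, and let $\delta\in(0,1/2)$. A vector $x$ with $\|x-L_G^+b\|_{L_G}\le\delta\|L_G^+b\|_{L_G}$ can be computed deterministically with $\tilde O(m)+O((m+n^{1+\epsilon})\log(1/\delta))$ arithmetic operations.
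\end{col}
\begin{proof}
Apply Theorem \ref{seq} with $\epsilon/2$. Put $L=L_G$ and $B=2^{\ell+1}L_H$, so that $L\preceq B\preceq\kappa L$ for the constant $\kappa=2\cdot30^\ell$. Start with $x=0$. In each step compute $r=b-Lx$, use \cite{CGL20} to find $y$ with $\|y-B^+r\|_B\le\frac1{2\kappa}\|B^+r\|_B$, and add $y$ to $x$. A step costs $O(m+n^{1+\epsilon})$.

Let $\xi=L^+b-x$ be the error before the step, so $r=L\xi$. The new error is $(I-B^+L)\xi+(B^+r-y)$. The first term has $L$-norm at most $(1-1/\kappa)\|\xi\|_L$. The second has $L$-norm at most
$$\tfrac1{2\kappa}\|r\|_{B^+}\ \le\ \tfrac1{2\kappa}\|r\|_{L^+}\ =\ \tfrac1{2\kappa}\|\xi\|_L .$$
So $O(\kappa\log(1/\delta))$ steps suffice.
\end{proof}

\end{document}
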